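# Attention as Complete Supervision: Bayesian Tickets Make Deep Transformers Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a Transformer is handed over with its attention maps? Supervising attention shortens the grokking delay, and this has been read as evidence that attention carries the routing of a computation while the MLP carries its content. We prove that in a generic causal Transformer the attention maps carry both. Once the context length exceeds the model dimension by two head dimensions, an explicit formula turns one layer's maps on one input into that layer's hidden states, in coordinates that are the same for every input. The formula uses no weights and no other examples. Depth then ceases to be an obstacle to learning. After a small random perturbation of its weights, a softmax Transformer with quadratic or bilinear MLPs is learnable in polynomial time from labels and finite-precision attention maps. This holds for any depth, width, number of heads and input distribution, and norms enter only through their logarithms. For GELU networks we obtain a quasi-polynomial counterpart. The dependency graph cannot replace the probabilities: under a standard cryptographic assumption, the same class remains unlearnable when the oracle graph is supplied.

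## 1 Introduction

A network can fit its training set long before it generalizes (Power et al., 2022). Hidajat, Stoll and An (2026) attribute this delay in Transformers to structural inference. They view attention as a posterior over the task's dependency graph, and they pull it toward a reference with a KL penalty. The reference, which they call a *Bayesian ticket*, is either an oracle graph or a trained teacher's attention map. In their experiments it works as well as a transferred lottery ticket.

Their account suggests a general thesis: once routing is supplied, the rest of a Transformer is easy to learn. Their analysis treats one layer, one head and one query, and it assumes that the downstream MLP succeeds. In a deep network that assumption contains the whole difficulty. There is an unknown MLP between every two attention layers, and none of its inputs or outputs is observed.

We show that at depth the two kinds of ticket behave in opposite ways. The thesis holds for a teacher's attention probabilities and fails for the oracle graph. Our contributions are these:

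1. **The Decoding Theorem (§4).** The attention maps of a layer determine its hidden states up to one input-independent affine map. This holds for every activation and MLP width, and it is stable under noise. Any student that drives the KL penalty to zero has therefore copied the teacher's representation.

2. **Ticket Acceleration (§5).** With tickets, smoothed Transformers of arbitrary depth with polynomial activations are learnable in polynomial time under every distribution. To our knowledge, no earlier result shows that attention supervision makes deep softmax Transformers efficiently learnable.

3. **Probabilities versus Graphs (§6).** Some of these teachers have attention that is almost exactly the oracle pattern. Assuming pseudorandom functions of logarithmic depth, they cannot be learned from labels, the oracle graph and the pruning mask together.

## 2 Related Works

**Grokking and Attention Transfer.** Rigorous accounts of grokking follow the slow action of weight decay after interpolation (Boursier et al., 2025; Xu et al., 2026). Minegishi et al. (2025) connect the transition to lottery tickets (Frankle and Carbin, 2019). Li et al. (2024) find that distilling only attention maps can match fine-tuning in vision models, although Qin et al. (2026) report exceptions. Baherwani et al. (2026) remove training plateaus by intervening on attention. We ask what such supervision contains and what can be computed from it.

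**Learning Transformers Efficiently.** Chen and Li (2025) learn one multi-head layer on Boolean inputs, in time exponential in a power of the number of heads. They leave full blocks and greater depth open. Yau et al. (2024) learn one layer of linear attention. With chosen real-valued queries, Bhattamishra et al. (2026) recover a head by inverting the softmax. Cryptanalytic extraction, which also relies on designed queries, has recently reached deep Transformers (arXiv:2612.10685, arXiv:2612.45023). Our learner receives more per example, but it never chooses an input.

**Identifiability and Intermediate Supervision.** Output log-odds identify a final representation up to a linear map (Roeder et al., 2021; Carlini et al., 2024). Those arguments use a fixed output embedding. In attention, both factors of the logit matrix change with the input, and removing the resulting ambiguity is our main step. It is known that visible intermediate values make composition learnable (Wies et al., 2023; Malach, 2024). We show that attention maps already contain those values. The individual layers are then learned with classical tools: monomial features (Livni et al., 2014) and cutting planes (Maass and Turán, 1994).

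## 3 Preliminaries

### 3.1 The Teacher

Inputs are sequences $s=(s_0,\dots,s_{T-1})$ over a finite vocabulary $\mathcal V$, with $s_0=\mathrm{BOS}$. The teacher has $L$ layers, $H$ heads of dimension $r$, model dimension $d=Hr$ and MLP width $m$. We assume throughout that
$$T\ge d+2r .$$
The first hidden states are $x^1_i=e(s_i)+p_i$. Each layer $l$ has its own parameters and, with the layer index suppressed, computes
$$q_i=W_Qx_i+b_Q,\qquad k_i=W_Kx_i,\qquad \alpha^h_{ij}=\frac{\exp\langle q_i^h,k_j^h\rangle}{\sum_{j'\le i}\exp\langle q_i^h,k_{j'}^h\rangle}\quad(j\le i),$$
$$u_i=x_i+W_O\Big(\sum_{j\le i}\alpha^h_{ij}W_V^hx_j\Big)_{h\le H},\qquad x_i^{l+1}=u_i+W_2\,\psi(W_1u_i+b_1)+b_2 .$$
A superscript $h$ selects the $h$-th block of $r$ coordinates or rows. The activation $\psi:\mathbb R^m\to\mathbb R^m$ is any continuous map. The label $y\in\mathcal Y$ is the index of the largest coordinate of the score vector $W_Ux^{L+1}_{T-1}+b_U$.

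We call $\psi$ *polynomial* if its coordinates are polynomials of a fixed degree with coefficients in $[-1,1]$. Squares and bilinear gates are examples.

### 3.2 Smoothed Weights

Some non-degeneracy is needed, because a layer with $W_K=0$ reveals nothing. We use smoothed analysis (Spielman and Teng, 2004).

**Definition 3.1 (Smoothed teacher).** An adversary fixes a nonempty set $\mathcal S$ of inputs and base parameters with entries in $[-B,B]$, where $B\ge1$. Every parameter entry, including the embeddings, then receives independent $\mathcal N(0,\sigma^2)$ noise, where $0<\sigma\le1$.

The set $\mathcal S$ may be a random sample or the set of all inputs. Our costs depend on $\log(1/\sigma)$, so $\sigma$ may be exponentially small.

## 4 The Decoding Theorem

### 4.1 Tickets and the Norm Condition

**Definition 4.1 (Bayesian ticket).** An $\eta$-ticket for an input lists, to additive accuracy $\eta$, the attention log-odds of every layer:
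$$\omega^h_{ij}=\log\frac{\alpha^h_{ij}}{\alpha^h_{i0}}=\langle q_i^h,\;k_j^h-k_0^h\rangle,\qquad j\le i .$$

**Definition 4.2 (Norm condition $\mathcal N_R$).** All hidden states on all inputs in $\mathcal S$ have norm at most $R$, where $R\ge1$.

Fix a failure probability $\delta\in(0,1)$, and set
$$P=LTdm|\mathcal V||\mathcal Y|,\qquad N_0=\frac{PBR|\mathcal S|}{\sigma\delta}.$$
We say that there are *many heads* if $H(H-1)\ge r$. Put $N=N_0$ in that case and $N=N_0^{d^3}$ otherwise. In both cases $\log N$ is polynomial in $P$ and $\log(BR/\sigma\delta)$. For scale, the dimensions of GPT-2 small ($H=12$, $r=64$, $T=1024$) give many heads and satisfy $T\ge d+2r$.

### 4.2 Attention Determines the Representation

**Theorem 4.3 (Decoding).** There are an absolute constant $C$ and a polynomial-time decoder, depending only on $T,H,r$, with the following property. With probability at least $1-\delta$ over the teacher, if $\mathcal N_R$ holds, then there are affine bijections $A_l(x)=G_lx+g_l$ such that:

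1. $\|G_l\|,\ \|G_l^{-1}\|,\ \|g_l\|\le N^C$.
2. For every $s\in\mathcal S$ and every $\eta$-ticket for $s$ with $\eta\le N^{-CL}$, the decoder returns vectors $\tilde z_i^l$ satisfying
$$\big\|\tilde z^l_i-A_l\big(x_i^l(s)\big)\big\|\le N^{CL}\eta\qquad\text{for all }i<T,\ l\le L .$$

For Lebesgue-almost every teacher, exact tickets are decoded exactly on all inputs, with no norm condition.

*Proof sketch.* The log-odds reveal the queries and keys of each head, but only in bases that change with the input. Across all heads, queries and keys are affine functions of the same $d$-dimensional state. Hence $d+1$ positions reveal the matrix $W_KW_Q^{-1}$ that links them, expressed in the unknown bases.

Causality makes the BOS query the same on all inputs. Transporting that query between heads with the blocks of the linking matrix produces a frame. The frame undergoes the same change of basis as the queries, so coordinates in the frame are free of it.

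Appendix A gives the formulas. Appendix B shows that residual connections keep all the matrices involved quantitatively invertible at every depth. ∎

**Remark 4.4.** Smoothing is used only to obtain the bounds in Lemma B.2. The results of §4 and §5 apply to any fixed teacher that satisfies those bounds.

### 4.3 Implications of Decoding

**Corollary 4.5 (Matching attention copies the representation).** Let the teacher satisfy the conclusion of Theorem 4.3. Let a student of the form in §3.1 have the same $T,H,r$, with arbitrary weights and MLPs, and write $x'_i$ for its states. For each layer there is a single affine map $A'$ with the following property.

Suppose that on some $s\in\mathcal S$ all of the teacher's attention weights in that layer are at least $\gamma$. Suppose also that every row of every head has $D_{\mathrm{KL}}(\alpha\|\alpha')\le\varepsilon$, where $\eta:=\sqrt{8\varepsilon}/\gamma\le N^{-CL}$. Then
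$$\|x_i(s)-A'(x_i'(s))\|\le N^{2CL}\eta\qquad\text{for all }i .$$

*Proof.* By Pinsker's inequality, corresponding weights differ by at most $\sqrt{\varepsilon/2}\le\gamma/2$. The log-odds therefore differ by at most $\eta$, so the student's log-odds form an $\eta$-ticket for this layer of the teacher. The decoder succeeds on them and returns vectors within $N^{CL}\eta$ of $A_l(x_i)$. By Lemma A.1, applied to the student, these vectors are exactly an input-independent affine image of $x'_i$. Compose that affine map with $A_l^{-1}$. ∎

Hidajat et al. split a winning ticket into a routing part and a representation part. For a generic teacher in our regime, the first determines the hidden representation entering every attention layer.

## 5 Learning and Ticket Acceleration

### 5.1 The Stages of a Decoded Network

Write $z_i^l=A_l(x^l_i)$ and
$$v_i^l=\Big(z_i^l,\ \big(\textstyle\sum_j\alpha^{h}_{ij}z_j^l\big)_{h\le H}\Big),$$
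using the attention weights of layer $l$.

**Lemma 5.1 (Layerwise decoupling).** The teacher's computation consists of softmax averages and $2L+1$ maps $f_t$ that do not depend on the input or the position:

| Stage | Input | Output | Form of the map |
|---|---|---|---|
| $1$ | one-hot codes of $s_i$ and $i$ | $z^1_i$ | affine |
| $2l$, for $l\le L$ | $(z^l_i,z^l_j)$ | $(\omega^h_{ij})_{h\le H}$ in layer $l$ | quadratic |
| $2l+1$, for $l<L$ | $v^l_i$ | $z^{l+1}_i$ | affine plus one hidden layer of $\psi$ |
| $2L+1$ | $v^L_{T-1}$ | scores | affine plus one hidden layer of $\psi$ |

*Proof.* Substitute $x=A_l^{-1}(z)$ in §3.1. The key $k_0$ is constant, because position $0$ sees only BOS. Affine maps commute with convex combinations, so $u_i$ is an affine function of $v^l_i$. ∎

A ticket thus supplies inputs and targets for the first $2L$ stages, and the label supervises the last.

### 5.2 Polynomial-Time Learning at Any Depth

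We first use the online model. In each round the learner receives an input and predicts its label. Only then does it see the true label and the ticket. It knows the architecture and the bounds that enter $N$.

**Theorem 5.2 (Ticket Acceleration).** Suppose that one of the following holds:

1. $\psi$ is polynomial. Put $p=\max(2,\deg\psi)$.
2. $\psi$ is GELU, and preactivations on $\mathcal S$ lie in $[-\rho,\rho]$ for a known $\rho\ge1$. Put $p=\lceil\rho^2+L\log N\rceil$.

There are a constant $C'$, depending at most on $\deg\psi$, and a deterministic learner with the following guarantee. With probability at least $1-\delta$ over the teacher, if $\mathcal N_R$ holds and tickets have accuracy $N^{-C'L}$, then the learner makes at most
$$\mathfrak M=P^{O(p)}\log N$$
mistakes on every sequence of inputs from $\mathcal S$. Each round takes time $(P^p\log N)^{O(1)}$.

In case 1, the mistakes, the running time and the bits per log-odds are all polynomial in $P$ and $\log(BR/\sigma\delta)$. This remains true when $\mathcal S$ contains every input and an adversary chooses the order. In case 2, the bounds are quasi-polynomial in $P$ when $L$, $\rho$ and $\log N$ are polylogarithmic.

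*Proof sketch.* The student keeps one linear model over monomials for each stage, and runs these models forward on its own outputs. Each stage has an error tolerance, and the tolerances grow geometrically with depth.

After a mistake, the student decodes the ticket and finds the first stage that exceeded its tolerance. That stage had a nearly correct input, so its error gives a cutting plane for its own parameters. The cuts may be exponentially shallow in $L$, but the ellipsoid method pays only the logarithm of their depth. See Appendix C. ∎

**Corollary 5.3 (Every distribution).** Let $\psi$ be polynomial, and fix any input distribution before the smoothing. Suppose that, with probability at least $1-\delta$, all hidden states on its support have norm at most $R$. Then in time polynomial in $P$, $1/\varepsilon$ and $\log(BR/\sigma\delta)$, i.i.d. labeled examples with tickets yield a classifier of expected test error at most $\varepsilon+2\delta$. The classifier needs no ticket at test time.

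*Proof.* Let $\mathcal S$ consist of $n$ samples, and use $n$ for $|\mathcal S|$ in $N$. Run the learner with its time bound enforced. Return the hypothesis that it holds before a uniformly random round. The expected test error of that hypothesis equals the expected fraction of mistakes, which is at most $\mathfrak M/n+2\delta$. Since $\mathfrak M$ grows only logarithmically with $n$, a polynomial $n$ suffices. ∎

## 6 The Bayesian Ticket vs. the Oracle Graph

Let the informative positions be $\mathcal I^*=\{1,\dots,n\}$. Let $\alpha^*$ be the causal oracle pattern: row $0$ attends to itself, and row $i\ge1$ is uniform on $\mathcal I^*\cap\{0,\dots,i\}$.

**Assumption 6.1.** There are polynomial-time constructible NAND circuits $F_n(\kappa,w)$, of fan-in two and depth $O(\log n)$, with the following property. For a random key $\kappa$ from a suitable distribution, no polynomial-time algorithm that sees labeled uniform examples $w\in\{0,1\}^n$ predicts a fresh label with probability $1/2+1/\mathrm{poly}(n)$.

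This follows from the decisional Diffie–Hellman assumption, or from the hardness of factoring Blum integers (Naor and Reingold, 2004).

**Theorem 6.2 (The graph is not enough).** Let $\psi$ be the square or GELU, and fix $c\ge2$. There is a distribution of smoothed teachers with many heads, $L=O(\log n)$ and $P,B,R,1/\sigma\le\mathrm{poly}(n)$ such that:

1. With probability $1-e^{-\Omega(n)}$, the following hold on all inputs. The norm condition is satisfied, preactivations lie in $[-1,1]$, the label depends only on $\mathcal I^*$, and every attention weight is within $n^{-c}$ of $\alpha^*$.
2. Under Assumption 6.1, no polynomial-time learner reaches accuracy $1/2+1/\mathrm{poly}(n)$ from labeled uniform examples. This holds even if it is given $\alpha^*$, the attention graphs thresholded at $1/(2n)$, and the absolute value of every base parameter.

The proof, in Appendix D, follows the usual route from cryptography to hardness of learning (Kearns and Valiant, 1994).

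For the square activation, Corollary 5.3 learns these same teachers in polynomial time from $O(\log^2n)$ bits per log-odds. The teachers also satisfy the structural condition $\mathcal B_\gamma$ of Hidajat et al., with $\gamma=1/(2n)$. So correct routing and polynomial norms do not make a deep network efficiently learnable. In this family, the useful information lies entirely in the small deviations of attention from the oracle.

## 7 Discussion

Does knowing where a Transformer looks make the rest of it easy to learn? Knowing the graph does not. Knowing the probabilities reduces a network of any depth to problems with one hidden layer, because the probabilities encode the hidden states. The success of attention transfer therefore does not by itself show that features are dispensable. Precise attention maps should also not be assumed safe to release in place of activations.

**Limitations and Future Work.** Our learner is not gradient descent on the KL objective. Corollary 4.5 describes the zeros and near-zeros of that objective, but not the time needed to reach them. Decoding covers ReLU, while our running-time bounds cover only polynomial activations and GELU. The worst-case precision is $O(L\log N)$ bits, which can exceed standard floating-point formats.

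The condition $T\ge d+2r$ excludes the five-token task of Hidajat et al. and the usual vision setting of Li et al. We treat normalization only for exact decoding (Appendix E), and we do not treat rotary embeddings or shared keys.

## Appendix A. The Decoder

The decoder treats each layer separately. Fix a layer and an input, and define two $r\times r$ matrices for each head:

- $E_h$ has rows $(k_j^h-k_0^h)^\top$ for $1\le j\le r$.
- $F_h$ has rows $(q_i^h)^\top$ for $T-r\le i<T$.

Let $E$ and $F$ be the corresponding block-diagonal matrices. They are unknown and depend on the input. Define
$$a_i=Eq_i,\qquad c_j=F(k_j-k_0),\qquad X_{\rm mid}=[x_{r+t}-x_r]_{t=1}^d .$$

**Step 1: read the log-odds.** By Definition 4.1,
$$a_i^h=(\omega^h_{i1},\dots,\omega^h_{ir})\quad(i\ge r),\qquad c_j^h=(\omega^h_{T-r,j},\dots,\omega^h_{T-1,j})\quad(j\le T-r).$$
All these entries are causally visible. Since $r+d\le T-r$, both $a_i$ and $c_i$ are known for $r\le i\le r+d$.

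**Step 2: link queries to keys.** Form
$$\mathsf A=[a_{r+t}-a_r]_{t=1}^d=EW_QX_{\rm mid},\qquad \mathsf C=[c_{r+t}-c_r]_{t=1}^d=FW_KX_{\rm mid}.$$
With $M=W_KW_Q^{-1}$, compute
$$J=\mathsf C\mathsf A^{-1}=FME^{-1}.$$
The identity $c_i-c_r=J(a_i-a_r)$ holds at every position. Use it to recover the missing vectors
$$a_i=a_r+J^{-1}(c_i-c_r),\qquad 0\le i<r .$$

**Step 3, many heads: remove the basis.** The $r\times r$ blocks of $J$ are $J_{gh}=F_gM_{gh}E_h^{-1}$. Hence
$$J_{g1}^{-1}J_{gh}\,a_i^h=E_1\,M_{g1}^{-1}M_{gh}\,q_i^h. \tag{1}$$
Fix $r$ distinct pairs $(g,h)$ with $h\ge2$, which is possible because $H(H-1)\ge r$. Let $\mathsf V$ have the columns $J_{g1}^{-1}J_{gh}a_0^h$, and let $V$ have the columns $M_{g1}^{-1}M_{gh}q_0^h$. By (1), $\mathsf V=E_1V$. Output
$$z_i^h=\mathsf V^{-1}J_{11}^{-1}J_{1h}\,a_i^h=V^{-1}M_{11}^{-1}M_{1h}\,q_i^h. \tag{2}$$

**Step 3, otherwise.** The log-odds with $i\ge T-r$ and $1\le j\le r$ give the block-diagonal matrix $\Delta=FE^\top$. Compute $\mathsf M=\Delta^{-1}J=E^{-\top}ME^{-1}$.

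We use the classical fact that congruent matrices have similar cosquares. With $Y=M^{-1}M^\top$,
$$\mathsf Y:=\mathsf M^{-1}\mathsf M^\top=EYE^{-1}.$$
Let $\mathsf V=[\mathsf Y^ta_0]_{t=0}^{d-1}$ and $V=[Y^tq_0]_{t=0}^{d-1}$. Then $\mathsf V=EV$. Output
$$z_i=\mathsf V^{-1}a_i=V^{-1}q_i. \tag{3}$$

**Lemma A.1.** Run the decoder on the exact log-odds of any network of the form in §3.1. If every matrix that it inverts is invertible, then $z_i=\Gamma q_i$ for a matrix $\Gamma$ that does not depend on the input.

*Proof.* Invertibility of $\mathsf A$ and $J$ forces that of $E,F,W_Q,W_K$ and $X_{\rm mid}$. Invertibility of $J_{g1}$ and $\mathsf V$ forces that of $M_{g1}$ and $V$. So all the identities above are valid. The right sides of (2) and (3) multiply $q_i$ by a matrix built from $M$ and $q_0$ alone. The query $q_0$ does not depend on the input, because position $0$ sees only BOS. ∎

## Appendix B. Proof of the Decoding Theorem

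### B.1 Residual Updates Preserve Invertibility

Write $s_{\min}$ for the least singular value. Part (a) below is the standard row-distance bound. Part (b) adapts it to a residual update, with no assumption on the features $U$.

**Lemma B.1.** Let $Z$ be a random $n\times n$ matrix and let $t>0$.

(a) If the rows of $Z$ are independent Gaussians with covariance at least $\theta^2I$, then $\Pr[s_{\min}(Z)<t\theta]\le n^{3/2}t$.

(b) Let $Z=X+WU$, where $X,U$ are fixed and $W$ has independent Gaussian entries with variance $\sigma^2\le1$ and arbitrary means. For $K\ge1$, put $\theta=\sigma\, s_{\min}(X)/(2K)$. Then
$$\Pr\big[\|W\|\le K\text{ and }s_{\min}(Z)<t\theta\big]\le n^{3/2}t .$$

*Proof.* We may assume $n^{3/2}t\le1$. Let $\nu_i$ be a unit vector orthogonal to all rows other than $Z_i$, chosen as a function of those rows. Every unit vector $w$ has a coordinate with $|w_i|\ge n^{-1/2}$, and $w^\top Z\nu_i=w_i\langle Z_i,\nu_i\rangle$. Therefore
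$$s_{\min}(Z)\ge n^{-1/2}\min_i|\langle Z_i,\nu_i\rangle| .$$
A Gaussian with standard deviation at least $\theta$ has absolute value below $\sqrt n\,t\theta$ with probability at most $\sqrt n\,t$. Conditioning on the other rows and summing over $i$ proves (a).

In (b), the conditional standard deviation of $\langle Z_i,\nu_i\rangle$ is $\sigma\|U\nu_i\|$. If $\|U\nu_i\|\ge s_{\min}(X)/(2K)$, the same estimate applies. Otherwise, whenever $\|W\|\le K$,
$$|\langle Z_i,\nu_i\rangle|=\|Z\nu_i\|\ge\|X\nu_i\|-K\|U\nu_i\|\ge\tfrac12s_{\min}(X)\ge\sqrt n\,t\theta .$$
Summing over $i$ proves (b). ∎

### B.2 Conditioning of a Smoothed Teacher

**Lemma B.2.** With probability at least $1-\delta$, if $\mathcal N_R$ holds, then for all layers and all $s\in\mathcal S$:

(a) All parameter matrices and vectors have norm $N_0^{O(1)}$.

(b) The inverses of $X_{\rm mid}$, $E$ and $F$ have norm $N_0^{O(L)}$.

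(c) The inverses of $W_Q$, $W_K$ and every $M_{gh}$ have norm $N_0^{O(1)}$, and $\|V^{\pm1}\|\le N^{O(1)}$.

(d) The largest score exceeds every other score by at least $N_0^{-O(1)}$.

*Proof.* We use $N_0^{O(1)}$ estimates, each of which fails with probability at most $N_0^{O(1)}t$. Taking $t=N_0^{-c}$ for a large absolute constant $c$ makes the total at most $1/N_0\le\delta$.

Part (a) is a Gaussian tail bound. Part (d) follows by conditioning on everything except $b_U$.

*Part (b).* Consider $X_{\rm mid}$ together with
$$X_{\rm early}=[x_j-x_0]_{j=1}^d,\qquad X_{\rm late}=[x_i]_{i=T-d}^{T-1}.$$
Each equals $[x_0,\dots,x_{T-1}]\,S$ for a fixed $T\times d$ matrix $S$ that contains the identity among its rows. Thus $S^\top S\succeq I$. In layer $1$, the noise in the position embeddings and Lemma B.1(a) give each of the three matrices a least singular value of at least $t\sigma$.

Every sublayer replaces each such matrix $X$ by $X+WU$. Here $W$ is $W_O$ or $[W_2\ b_2]$, and $U$ depends only on parameters used before $W$. Condition on those parameters. By Lemma B.1(b), the least singular value falls by a factor of at most $N_0^{O(1)}$. It therefore stays above $N_0^{-O(L)}$ in all layers.

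Now $E_h^\top$ is $W_K^h$ times $r$ columns of $X_{\rm early}$. Likewise, $F_h^\top$ is $W^h_Q$ times $r$ columns of $X_{\rm late}$, plus $b_Q^h\mathbf 1^\top$. The states entering a layer are independent of its $W_Q$ and $W_K$. Lemma B.1(a) applies with $\theta=\sigma\, s_{\min}(X_{\rm early})$ and $\theta=\sigma\, s_{\min}(X_{\rm late})$ respectively. This proves (b).

*Part (c).* Lemma B.1(a) applies directly to $W_Q$ and $W_K$. The noise in $b_Q$ gives $\|q_0^h\|\ge N_0^{-O(1)}$ for all $h$. Part (a) and $\mathcal N_R$ give $\|q_0\|\le N_0^{O(1)}$.

Condition on $W_Q$ and on the earlier layers, and put $\sigma'=\sigma/\max(1,\|W_Q\|)$. The rows of $M$ and the vector $q_0$ are then independent Gaussians with covariance at least $\sigma'^2I$. Lemma B.1(a) bounds every $M_{gh}^{-1}$. The bound on $\|V\|$ follows from its definition. It remains to bound $V^{-1}$.

*Many heads.* In distribution, $M=M'+\sigma'G$, where $G$ is a standard Gaussian matrix independent of $M'$. Condition on $M'$, on $q_0$ and on the first block column of $G$.

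Each column $M_{g1}^{-1}M_{gh}q_0^h$ of $V$ now uses its own block $G_{gh}$. The columns are therefore independent Gaussians, with covariances at least $(\sigma'\|q_0^h\|/\|M_{g1}\|)^2I$. Lemma B.1(a), applied to $V^\top$, gives $\|V^{-1}\|\le N_0^{O(1)}$.

*Otherwise.* Consider
$$f(M,q_0)=\det\big[(\operatorname{adj}(M)M^\top)^jq_0\big]_{j=0}^{d-1}=(\det M)^{d(d-1)/2}\det V .$$
This polynomial has integer coefficients and degree $k\le d^3$.

It is not identically zero. Take $M$ block diagonal with blocks $\left(\begin{smallmatrix}0&1\\ j&0\end{smallmatrix}\right)$ for $j=2,3,\dots$, and one block $(1)$ if $d$ is odd. Then $Y$ is diagonal with distinct entries, and $q_0=\mathbf 1$ makes $V$ an invertible Vandermonde matrix.

Split off independent noise as before and condition on the rest, so that $(M,q_0)=\mu+\sigma'\xi$ with $\xi$ standard Gaussian. Some monomial of degree $k$ in $\xi$ has a coefficient of magnitude at least $\sigma'^k$. The corresponding monic Hermite polynomial has the same coefficient, so $\mathbb Ef^2\ge\sigma'^{2k}$.

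The inequality of Carbery and Wright (2001) states that, for a polynomial of degree $k$ in standard Gaussians,
$$\Pr\big[|f|\le\varepsilon(\mathbb Ef^2)^{1/2}\big]\le O(k\varepsilon^{1/k}).$$
Hence $|f|\ge(t\sigma')^k$, except with probability $O(kt)$. Since $|\det M|$ and $\|V\|$ are at most $N_0^{O(d)}$,
$$\|V^{-1}\|\le\frac{\|V\|^{d-1}}{|\det V|}\le N_0^{O(d^3)}=N^{O(1)}. \qquad∎$$

### B.3 Completing the Proof

Take $G_l=\Gamma W_Q$ and $g_l=\Gamma b_Q$. Formulas (2) and (3), together with Lemma B.2, give the first claim of Theorem 4.3.

On exact log-odds, Lemma B.2 and $\mathcal N_R$ bound every matrix formed by the decoder, and every inverse that it takes, by $N^{O(L)}$. If $\|Z^{-1}\|\le K$ and $\|\tilde Z-Z\|\le\varepsilon\le1/(2K)$, then $\tilde Z$ is invertible and $\|\tilde Z^{-1}-Z^{-1}\|\le2K^2\varepsilon$. So each sum, product, inversion or assembly of blocks multiplies a sufficiently small error by at most $N^{O(L)}$.

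With many heads, the decoder has a bounded number of successive levels of these operations. Otherwise it also takes powers below $d$ of $\mathsf Y$, whose norm is $N_0^{O(L)}$. This multiplies errors by at most $N_0^{O(Ld)}\le N^{O(L)}$. The second claim follows for a large enough $C$. On rational tickets, all operations can be carried out exactly in polynomial time.

Finally, let $t\to0$ and $K\to\infty$ in the estimates of Lemma B.2. This shows that the required matrices are almost surely invertible on each of the finitely many inputs, without using $\mathcal N_R$. A nondegenerate Gaussian has the same null sets as Lebesgue measure, which gives the last claim. ∎

## Appendix C. Proof of Ticket Acceleration

We use the central-cut ellipsoid method with finite precision (Grötschel et al., 1988, §3.2) in the following form.

**Lemma C.1 (Cutting planes).** Let $\Theta\in\mathbb R^D$ be unknown, with $\|\Theta\|\le\Lambda$ and $\Lambda\ge1$. Let $0<\varrho\le1$. There is a procedure that holds a rational guess $\hat\Theta$ and revises it whenever it receives a rational $g\ne0$ satisfying
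$$\langle\Theta-\hat\Theta,g\rangle\ge\varrho\|g\| .$$
It can receive at most $O(D^2\log(2D\Lambda/\varrho))$ such vectors. Each revision takes time polynomial in $D$, $\log(\Lambda/\varrho)$ and the bit length of $g$.

Indeed, the ball of radius $\varrho$ about $\Theta$ survives every cut, while each cut shrinks the ellipsoid's volume by a factor $e^{-\Omega(1/D)}$.

### C.1 Constants and Features

Work on the event of Lemma B.2. The coefficients of the maps in Lemma 5.1, and their true inputs and outputs, have size $N^{O(1)}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. We can therefore fix an integer $K=N^{O(1)}$, with $K\ge2$, such that:

- **(P1)** If all outputs of the stages before $t$ are within $\varepsilon\le1$ of their true values, then every input to stage $t$ is within $K\varepsilon$ of its true value. This remains so if softmax weights are evaluated only to accuracy $\varepsilon$.
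- **(P2)** Each $f_t$ is $K$-Lipschitz on the ball of radius $1/K$ about each true input. For GELU, preactivations on these balls lie in $[-\rho-1,\rho+1]$.
- **(P3)** True outputs have norm at most $K-1$, and the score margin is at least $1/K$.

Define tolerances
$$\tau_t=(12K^2)^t\tau_0,\qquad\text{with }\tau_0\text{ chosen so that }\tau_{2L+1}=1/K .$$
Then $\tau_0=N^{-O(L)}$. Choose $C'$ so that the ticket's log-odds and the decoded states are within $\tau_0$ of their true values, as Theorem 4.3 allows. Call these vectors the *references*.

Let $\Phi(v)$ list the monomials of degree at most $p'$ in $v$. We claim that, for some $p'=O(p)$, there are matrices $\Theta_t$ such that on the balls in (P2),
$$\|f_t(v)-\Theta_t\Phi(v)\|\le\tau_0,\qquad \|\Theta_t\|_F,\ \|\Phi(v)\|\le N^{O(p)}. \tag{4}$$

For polynomial $\psi$, expand $f_t$ exactly. For GELU, use
$$\mathrm{GELU}(a)=\frac a2+\frac1{\sqrt{2\pi}}\sum_{j\ge0}\frac{(-1)^ja^{2j+2}}{2^j\,j!\,(2j+1)} .$$
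When $|a|\le\rho+1$ and $j\ge e(\rho+1)^2$, the $j$-th term has magnitude at most $(\rho+1)^22^{-j}$. Truncating at degree $O(\rho^2+\log(N/\tau_0))=O(p)$ gives the first bound in (4). The series has coefficients in $[-1,1]$, so substituting affine forms of size $N^{O(1)}$ gives the second.

### C.2 The Learner

For each stage, keep a guess $\hat\Theta_t$ using Lemma C.1.

**Prediction.** Run the stages in order, with $\hat\Theta_t\Phi$ in place of $f_t$, feeding each stage the student's own earlier outputs. Evaluate softmax to accuracy $\tau_0$. Round each output of stages $1,\dots,2L$ with error at most $\tau_0$, and clip its coordinates to $[-K,K]$. Predict the class $\hat y$ with the largest final score.

**Update.** After a mistake, decode the ticket. Look for the first stage $t\le2L$ with an output more than $\tau_t$ from its reference $w$.

- If there is one, let $v$ be the student's input that produced this output. Give stage $t$ the cut
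$$g=\zeta\,\Phi(v)^\top,\qquad\text{where }\zeta=w-\hat\Theta_t\Phi(v).$$
- Otherwise set $t=2L+1$, and let $v$ be the student's input to the last stage. Give that stage the cut $g=(e_y-e_{\hat y})\Phi(v)^\top$, where $e_y$ and $e_{\hat y}$ are standard basis vectors.

### C.3 Every Mistake Yields a Valid Cut

By the choice of $t$, all earlier outputs are within $2\tau_{t-1}$ of their true values. By (P1), $v$ is within $2K\tau_{t-1}\le1/K$ of the true input.

Let $w$ be the reference if $t\le2L$, and the true score vector if $t=2L+1$. By (P2) and (4),
$$\|w-\Theta_t\Phi(v)\|\le2\tau_0+2K^2\tau_{t-1}\le\tau_t/4. \tag{5}$$

Suppose that $t\le2L$. The reference lies in the clipping box, so clipping cannot increase the distance to it. Hence $\|\zeta\|\ge\tau_t-\tau_0\ge\tau_t/2$. By (5),
$$\langle\Theta_t-\hat\Theta_t,g\rangle=\|\zeta\|^2+\langle\zeta,\Theta_t\Phi(v)-w\rangle\ge\frac{\tau_t}{4}\|\zeta\|=\frac{\tau_t}{4\|\Phi(v)\|}\,\|g\|_F .$$

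Suppose that $t=2L+1$. By (5) and (P3), the vector $\Theta_t\Phi(v)$ favors $y$ over $\hat y$ by at least $1/(2K)$. The vector $\hat\Theta_t\Phi(v)$ does not favor $y$ over $\hat y$. Thus
$$\langle\Theta_t-\hat\Theta_t,g\rangle\ge\frac1{2K}=\frac{\|g\|_F}{2\sqrt2\,K\|\Phi(v)\|}.$$

In both cases Lemma C.1 applies, with $D=P^{O(p)}$, $\Lambda=N^{O(p)}$ and $\varrho=N^{-O(p+L)}$. Each mistake uses one cut of one stage. Summing over the $2L+1$ stages bounds the number of mistakes by $P^{O(p)}\log N$. Rounding and clipping keep all bit lengths polynomial, which gives the time bound. ∎

## Appendix D. Proof of Theorem 6.2

**Products.** For both activations,
$$\frac{\psi(\varepsilon a)+\psi(-\varepsilon a)}{\psi''(0)\,\varepsilon^2}=a^2+O(\varepsilon^2a^4)\qquad\text{when }|\varepsilon a|\le1 .$$
Since $4ab=(a+b)^2-(a-b)^2$, four neurons approximate the product of two affine functions of the state. We will take $\varepsilon=1/\mathrm{poly}(n)$.

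**The base network.** Let $H=r\ge2$, with $d=H^2$ a sufficiently large polynomial in $n$. Set $m=4d$ and $T=d+2r$. Tokens after BOS are uniform bits.

The token embedding stores the bit, with value $0$ for BOS. The position embedding stores indicator flags for the positions $1,\dots,n$ and $T-1$. It also stores the key $\kappa$ as a vector of signs. All other coordinates start at zero.

In every head, set $W_Q^h=0$ and $b_Q^h=e_1$. Use the flags to set $k_j^h=\beta\,\mathbf 1[j\in\mathcal I^*]\,e_1$, with $e^\beta=2Tn^c$. Every base attention weight is then within $n^{-c}/2$ of $\alpha^*$. Set $W_O=0$ outside layer $2$.

The network writes the following values into fresh coordinates:

1. The first MLP multiplies the token bit by each of the first $n$ flags.
2. The second attention layer pools these products. It divides by the weight that the last row gives to one informative position. The last position now holds $(s_1,\dots,s_n)$, and the pooled values at all positions lie in $[0,2n]$.
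3. The second MLP multiplies the pooled values by the last-position flag. Every position now holds a Boolean vector.
4. Each later MLP evaluates one level of $F_n$, using $\mathrm{NAND}(a,b)=1-ab$. Key bits are affine functions of the stored signs.

The readout compares the output gate with $1/2$. With exact products, the label is $F_n(\kappa,s_1,\dots,s_n)$ and the depth is $O(\log n)$. Only the signs of the stored key depend on $\kappa$.

**Robustness.** With probability $1-e^{-\Omega(n)}$, every perturbation has magnitude at most $n\sigma$. Compare the teacher with the exact-product network, coordinate by coordinate.

While the deviation is at most $1$, approximate products add an error of at most $\varepsilon^2\mathrm{poly}(n)$ per layer. Perturbed weights add at most $\sigma\,\mathrm{poly}(n/\varepsilon)$. The first two exact layers are $\mathrm{poly}(n)$-Lipschitz on this region. Each later exact layer multiplies the largest deviation by at most $4$, because its attention output is zero and its gates have Boolean inputs. By induction, all deviations are at most
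$$4^L\,\mathrm{poly}(n)\big(\varepsilon^2+\sigma\,\mathrm{poly}(1/\varepsilon)\big).$$

Since $4^L=\mathrm{poly}(n)$, choosing first $\varepsilon$ and then $\sigma$ as small inverse polynomials puts this below any prescribed inverse polynomial. The labels are then unchanged, and attention weights move by at most $n^{-c}/2$. States have polynomial norm, and preactivations lie in $[-1,1]$. This proves the first claim.

**Reduction.** On this event, and for $n\ge3$, the thresholded attention graphs equal the support of $\alpha^*$. All the side information in the second claim can therefore be produced without the key.

Given examples of $F_n(\kappa,\cdot)$, prepend BOS and append uniform distractor bits. The result differs from the teacher's labeled examples only on an event of probability $e^{-\Omega(n)}$. A successful learner would contradict Assumption 6.1. ∎

## Appendix E. Extension to Normalized Architectures

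**Proposition E.1.** Suppose that every attention and MLP sublayer reads the normalized state $\hat x=x/\sqrt{\epsilon_0+\|x\|^2/d}$, where $\epsilon_0>0$. Suppose that $\psi$ is real analytic, as GELU and SwiGLU are. Then for almost every teacher, on every input, the decoder turns exact tickets into $G_l\hat x^l_i+g_l$, with $G_l$ invertible and $G_l,g_l$ independent of the input.

*Proof.* Appendix A applies with $\hat x$ in place of $x$. To establish invertibility we use analyticity, as Nikolaou et al. (2025) do for injectivity.

Fix an input and a layer. The determinants of the normalized versions of $X_{\rm early}$, $X_{\rm mid}$ and $X_{\rm late}$ are analytic in the parameters. None is identically zero. To see this, set the token embeddings and all $W_O,W_2,b_2$ to zero. The normalized states then range independently over an open ball as the position embeddings vary.

All three matrices are therefore almost surely invertible on all inputs. The almost-sure invertibility of $E$, $F$, $W_Q$, $W_K$, the blocks $M_{gh}$ and $V$ now follows exactly as in Appendix B. ∎
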